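\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Definition}[Theorem]{Definition}
\numberwithin{equation}{section}
\def\R{\mathbb R}\def\B{\mathbb B}
\def\la{\langle}\def\ra{\rangle}\def\e{\varepsilon}
\def\tto{\rightrightarrows}
\DeclareMathOperator{\gph}{gph}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\dist}{dist}

\begin{document}
\title{\bf A Sharp Local-to-Global Principle for Maximal Monotonicity in Banach Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\small{\bf Abstract}. We study when a locally maximal monotone operator with a norm-closed and connected graph is globally maximal monotone in an arbitrary real Banach space. Local maximality is measured by a modulus, which can be taken arbitrarily close to one for operators of type (D). We prove that global maximal monotonicity holds if the modulus around each graph point $z$ is at least $\theta(\|z\|)$, where $\theta$ is positive, nonincreasing, and satisfies $\int_0^\infty\sqrt{\theta(r)}\,dr=\infty$. This condition is sharp in every nonreflexive space: whenever $\theta\le1/48$ and the integral converges, there is an operator satisfying all the other assumptions that is not even monotone. As consequences, maximal monotonicity of type (D) is a local property of closed connected graphs in all Banach spaces, while maximal monotonicity itself is a local property of such graphs exactly in reflexive spaces.}

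\section{Introduction}\label{sec:intro}

Local maximal monotonicity entered variational analysis through the work of Poliquin and Rockafellar \cite{PR} on tilt stability and of Pennanen \cite{Pen} on the proximal point method. Its Banach space theory is developed in \cite{KKMP}. The local property is the one that derivatives and coderivatives detect, whereas the existence theory for monotone inclusions requires the global one. It is therefore important to know when the former implies the latter.

Khanh, Khoa, Mart\'inez-Legaz, and Mordukhovich \cite{KKMM} raised this question with the theorem of Tietze \cite{Tie} and Nakajima \cite{Nak} as a model: for closed connected sets, convexity is a local property. They showed that local monotonicity is global for continuous mappings on convex domains and for univariate multifunctions with path-connected graphs, and that the second result fails on the plane. For maximal monotonicity, they proved in \cite[Theorem~6.3]{KKMM} that the local and global properties agree for closed-graph operators on {\em Hilbert spaces} that are {\em globally hypomonotone}.That theorem rests on the Hilbert space coderivative criteria of \cite{CLMN,KKMP}, and it still assumes an inequality between distant points of the graph. In a Hilbert space, Minty's transformation turns the problem into one of path lifting for locally nonexpansive mappings, an argument familiar for closed spacelike hypersurfaces; cf.\ \cite{Har}. In a general Banach space this parametrization is unavailable, since resolvents may be multivalued or empty-valued.

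Our goal is a Tietze--Nakajima theorem for maximal monotonicity in {\em arbitrary Banach spaces}, together with its exact range of validity. Maximality of a monotone operator means that every pair $(u,u^*)$ outside the graph has $\la x^*-u^*,x-u\ra<0$ for some graph point $(x,x^*)$. We speak of maximality with {\em modulus} $\mu$ when this graph point can be chosen so that
\[
2\la x^*-u^*,x-u\ra\le-\mu\big(\|x-u\|^2+\|x^*-u^*\|^2\big).
\]
This is a relaxation of Simons' quasidensity \cite{Sim}. Operators of Gossez type (D) admit every modulus $\mu<1$. Lipschitzian monotone mappings, which need not be of type (D), admit some positive modulus.

Consider now operators with closed connected graphs that are locally maximal monotone with modulus $\theta(\|z\|)$ around each graph point $z$, where $\theta\colon[0,\infty[\,\to\,]0,1/48]$ is a given nonincreasing function. Our main result, Theorem~\ref{theo:dich}, states that all such operators on a Banach space $X$ are globally maximal monotone {\em if and only if}
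\[
X\ \text{ is reflexive}\qquad\text{or}\qquad\int_0^\infty\sqrt{\theta(r)}\,dr=\infty .
\]
Thus the threshold is the same in all nonreflexive spaces. Two consequences do not mention the modulus. First, in every Banach space, a closed graph that is locally of type (D) is a disjoint union of maximal monotone graphs of type (D). For such a graph, global hypomonotonicity is equivalent to connectedness. Second, \cite[Theorem~6.3]{KKMM} extends to a Banach space if and only if that space is reflexive.

The integral condition resembles the one in Hadamard's global inversion theorem \cite{Had}. Our sufficiency proof is a mountain pass argument, an idea used for global inversion by Katriel \cite{Kat}, and it applies Ekeland's principle in a space of paths as in \cite{AE}. The key new step is that local approximate resolvents have connected values. The counterexample combines James' characterization of reflexivity \cite{Jam} with the discrete Skorokhod reflection map \cite{Sko}. Triangular arrays of the kind used there also underlie the pathological operators of Gossez \cite{Gos72} and of Bauschke, Borwein, Wang, and Yao \cite{BBWY}. Related recent pathologies are the counterexamples to Rockafellar's sum conjecture by Yang \cite{Yang}, which cover spaces having $c_0$ or $\ell^1$ as a subspace or quotient, and by Bo\c t \cite{Bot}. We do not use them.

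Section~\ref{sec:mod} introduces the modulus and relates it to the known notions. Section~\ref{sec:conn} proves the connectedness of approximate resolvents. The local-to-global principle is established in Section~\ref{sec:global}, and the counterexample is constructed in Section~\ref{sec:not}. Section~\ref{sec:char} combines the two, and Section~\ref{sec:conc} lists some open questions.

In what follows, $X$ is a real Banach space and $Z:=X\times X^*$ is normed by $\|(x,x^*)\|^2:=\|x\|^2+\|x^*\|^2$. All topological terms refer to norm topologies. For $z=(x,x^*)$ and $w=(u,u^*)$, put
\[
[z,w]:=\la x^*,u\ra+\la u^*,x\ra,\qquad Q(z):=[z,z]=2\la x^*,x\ra .
\]
The form $[\cdot,\cdot]$ is symmetric and bilinear, with $|[z,w]|\le\|z\|\|w\|$. Given $T\colon X\tto X^*$, we write $G:=\gph T$ and always assume that $G\ne\emptyset$. Closed balls are denoted by $\B_\rho(z)$, the dual unit ball by $\B^*$, and the normal cone mapping of a convex set $K$ by $N_K$. Finally, $t_+:=\max\{t,0\}$.

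\section{Global and Local Maximal Monotonicity with Modulus}\label{sec:mod}

A set $M\subset Z$ is {\em monotone} if $Q(m-m')\ge0$ for all $m,m'\in M$. An operator is (maximal) monotone if its graph is a (maximal) monotone set. We further say that:

{\bf(i)} $T$ is {\em hypomonotone} if there is $r>0$ with $\la x^*-u^*,x-u\ra\ge-r\|x-u\|^2$ for all $(x,x^*),(u,u^*)\in G$.

{\bf(ii)} $T$ is {\em locally maximal monotone of type $(A)$} around $z\in G$ if $z$ has a neighborhood $W$ such that $G\cap W$ is maximal among the monotone subsets of $W$.

{\bf(iii)} $T$ is {\em locally maximal monotone of type $(B)$} around $z\in G$ if $G$ coincides near $z$ with the graph of a maximal monotone operator.

{\bf(iv)} $T$ is {\em locally of type $(D)$} around $z\in G$ if the maximal monotone operator in (iii) can be chosen of Gossez type (D).

Type (A) implies type (B), as is seen by extending $G\cap W$ to a maximal monotone set. The next lemma collects the known facts we need. Either condition in its first assertion may serve as the definition of type (D).

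\begin{Lemma}\label{lem:known} The following assertions hold:

{\bf(i)} {\rm(see \cite{MS,Sim})} A maximal monotone operator $T$ is of type $(D)$ if and only if
\begin{equation}\label{NI}
\inf_{(x,x^*)\in G}\la x-u^{**},x^*-u^*\ra\le0\quad\text{for all }(u^{**},u^*)\in X^{**}\times X^*,
\end{equation}
and if and only if
\begin{equation}\label{QD}
\inf_{m\in G}\big\{Q(m-w)+\|m-w\|^2\big\}=0\quad\text{for all }w\in Z.
\end{equation}

{\bf(ii)} {\rm(see \cite{Gos71})} Subdifferentials of proper lower semicontinuous convex functions are maximal monotone of type $(D)$. On a reflexive space, every maximal monotone operator is of type $(D)$.

{\bf(iii)} {\rm(see \cite[Theorem~3]{R70})} If $K\subset X$ is nonempty, closed, and convex, and if $B\colon K\to X^*$ is continuous and monotone, then $N_K+B$ is maximal monotone.
\end{Lemma}

By \eqref{NI}, type (D) is preserved under multiplication by positive numbers.

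\begin{Definition}\label{def:mod}\rm
Let $0<\mu\le1$ and $W\subset Z$. We call $T$ {\em $\mu$-maximal on $W$} if there is a monotone set $M$ with $G\cap W\subset M\subset G$ such that every $w\in W$ admits $m\in M$ satisfying
\begin{equation}\label{mod}
Q(m-w)\le-\mu\|m-w\|^2 .
\end{equation}
We call $T$ {\em $\mu$-maximal around} $z\in G$ if this holds for some neighborhood $W$ of $z$, and {\em globally $\mu$-maximal} if it holds for $W=Z$.
\end{Definition}

The property persists when $W$ or $\mu$ is decreased. We repeatedly use the following estimate, valid for $0<\mu\le1$. If $Q(m-z)\ge0$, $\|w-z\|\le d$, and $Q(m-w)+\mu\|m-w\|^2\le d^2$, then
\begin{equation}\label{est}
\|m-w\|\le3d/\mu\quad\text{and}\quad\|m-z\|\le4d/\mu .
\end{equation}
Indeed, expanding $Q((m-w)+(w-z))\ge0$ gives $\mu\nu^2\le2d\nu+2d^2$ for $\nu:=\|m-w\|$, which is impossible when $\nu>3d/\mu$.

\begin{Proposition}\label{prop:basic} The following assertions hold:

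{\bf(i)} If $T$ is $\mu$-maximal around $z$, then it is locally maximal monotone of type $(B)$ around $z$. If $T$ is globally $\mu$-maximal, then it is maximal monotone.

{\bf(ii)} If $T$ is $\mu$-maximal around $z$, then so is every operator whose graph coincides with $G$ near $z$.

{\bf(iii)} $T$ is maximal monotone of type $(D)$ if and only if it is globally $\mu$-maximal for all $\mu<1$.
\end{Proposition}
\begin{proof}
For (i), extend $M$ to a maximal monotone set $\overline M$. If $w\in\overline M\cap W$, then \eqref{mod} forces $w=m$. Hence $\overline M\cap W=G\cap W$. For (ii), intersect $M$ with a neighborhood of $z$ on which the graphs coincide. By \eqref{est}, the point $m$ in \eqref{mod} lies in this neighborhood when $w$ is close to $z$.

If $T$ is of type (D) and $w\notin G$, then \eqref{QD} provides $m\in G$ with $Q(m-w)+\|m-w\|^2\le(1-\mu)\dist(w,G)^2$, which implies \eqref{mod}. For $w\in G$, take $m=w$. Conversely, the points $m$ in \eqref{mod} stay bounded as $\mu\uparrow1$ by \eqref{est}, and so \eqref{QD} follows.
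\end{proof}

The next result supplies moduli beyond type (D). For example, with constant operators $S$ it applies to every Lipschitzian monotone mapping $T\colon X\to X^*$.

\begin{Proposition}\label{prop:pert}
Let $T$ be maximal monotone, and let $L\ge1$. Assume that for all $y\in\dom T$ and $\eta>0$ there is a maximal monotone operator $S$ of type $(D)$ such that
\begin{equation}\label{pert}
S(x)\subset T(x)+\big(L\|x-y\|+\eta\big)\B^*\quad\text{for all }x\in X.
\end{equation}
Then $T$ is globally $\mu$-maximal with $\mu=1/(24L)$.
\end{Proposition}
\begin{proof}
Fix $w=(u,u^*)\notin G$ and put $\eta:=\dist(w,G)/(120L)$. Choose $y\in\dom T$ with $L\|y-u\|\le L\dist(u,\dom T)+\eta/2$, and take $S$ corresponding to $y$ and $\eta/2$. For $x\in\dom S\subset\dom T$, the radius in \eqref{pert} is then at most $2L\|x-u\|+\eta$.

Applying \eqref{QD} to $S/(8L)$, we find $(x,y^*)\in\gph S$ such that $h:=x-u$ and $g:=(y^*-u^*)/(8L)$ satisfy
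\[
\|h\|^2+\|g\|^2+2\la g,h\ra\le\eta^2 .
\]
In particular, $\big|\|g\|-\|h\|\big|\le\eta$. By \eqref{pert}, there is $m=(x,x^*)\in G$ such that $g':=(x^*-u^*)/(8L)$ satisfies $\|g'-g\|\le(\|h\|+\eta)/4$. Therefore
\[
120L\eta\le\|m-w\|\le\|h\|+8L\|g'\|\le12L(\|h\|+\eta).
\]
This gives $\eta\le\|h\|/9$, and then $\|m-w\|^2\le192L^2\|h\|^2$. Moreover,
\[
2\la g',h\ra\le\eta^2-\|h\|^2-(\|h\|-\eta)^2+\tfrac12(\|h\|+\eta)\|h\|\le-\|h\|^2 .
\]
Thus $Q(m-w)\le-8L\|h\|^2\le-\|m-w\|^2/(24L)$.
\end{proof}

\section{Connectedness of Approximate Resolvents}\label{sec:conn}

The points $m$ in \eqref{mod} replace the values of the resolvent. They are not unique, and the definition gives no continuity in $w$. This section shows that, after a relaxation of \eqref{mod}, they form a connected set.

We use Ekeland's principle \cite{AE} in the following form. Let $\Phi$ be continuous and bounded below on a complete metric space $(E,d)$, let $y_0\in E$, and let $\sigma>0$. Then some $y\in E$ satisfies $\Phi(y)\le\Phi(y_0)$ and $\Phi(y)-\Phi(y')\le\sigma d(y,y')$ for all $y'\in E$.

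\begin{Lemma}\label{lem:step}
Let $T$ be $\mu$-maximal around $y\in G$, and let $v\in Z$. For each small $t>0$ there is $n\in Z$, depending on $t$, such that $y_t:=y+t(n-v)\in G$ and
\[
\|n-v\|\le4\|v\|/\mu,\qquad2[v,n-v]\le-Q(v)-\mu\|n\|^2 .
\]
\end{Lemma}
\begin{proof}
Apply \eqref{mod} to $w=y-tv$ and write $m=w+tn$. The first inequality is \eqref{est}. The second follows by expanding $Q(n-v)\ge0$ and using $Q(n)\le-\mu\|n\|^2$.
\end{proof}

\begin{Proposition}\label{prop:conn}
Let $G$ be closed, let $z\in G$ and $0<\e\le1/2$, and let $T$ be $2\e$-maximal on $\B_\rho(z)$. Assume that $0<d\le\e^2\rho/20$, $\|w-z\|\le d$, and $0<\eta\le d^2$. Then the set
\begin{equation}\label{Sigma}
\Sigma:=\big\{m\in G\cap\B_\rho(z)\;\big|\;Q(m-w)+\e\|m-w\|^2<\eta\big\}
\end{equation}
is nonempty, connected, open in $G$, and contained in $\B_{4d/\e}(z)$.
\end{Proposition}
\begin{proof}
The inclusion follows from \eqref{est}. Since $4d/\e<\rho$, the set $\Sigma$ is open in $G$. By \eqref{est} again, it contains the point $m$ given by \eqref{mod}.

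To prove connectedness, translate so that $w=0$, and put $\psi(y):=Q(y)+\e\|y\|^2$. Fix $a,a'\in\Sigma$ and let $\eta':=\max\{0,\psi(a),\psi(a')\}<\eta$. Define
\begin{gather*}
\Phi(y):=Q(y-a)+\frac\e4\|y-a\|^2+\frac\Lambda2\big(\psi(y)-\eta'\big)_+^2,\\
E:=\big\{y\in G\cap\B_\rho(z)\;\big|\;\Phi(y)\le\Phi(a')\big\}.
\end{gather*}
The set $E$ is closed and contains $a$ and $a'$. All three terms of $\Phi$ are nonnegative on $E$, and $\Phi(a')\le2\|a'-a\|^2$. We can therefore fix $\Lambda>0$ so large that $E\subset\Sigma$. In particular, $E$ lies in the interior of $\B_\rho(z)$. It suffices to show that $E$ is connected.

Take $y\in E\setminus\{a\}$ and put
\[
\lambda:=\Lambda(\psi(y)-\eta')_+,\quad v:=y-a+\lambda y,\quad\alpha:=\|y-a\|,\quad\beta:=\lambda\|y\| .
\]
Let $n$ and $y_t$ be given by Lemma~\ref{lem:step} with $\mu=2\e$, and let $\nu:=\|n\|$, which is bounded in $t$. For small $t$ we have $\|y_t-y\|\le2t(\alpha+\beta)/\e$ and
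\[
\|y_t-a\|\le\alpha+t(\beta+\nu-\alpha),\qquad\|y_t\|\le\|y\|+t\big(\|a\|-\|y\|-\beta+\nu\big).
\]
The last term of $\Phi$ changes by $\lambda(\psi(y_t)-\psi(y))+O(t^2)$. Hence the terms involving $Q$ contribute $2t[v,n-v]+O(t^2)$ in total. Using $2\|y\|(\|a\|-\|y\|)\le\|a\|^2-\|y\|^2$, we get
\begin{align*}
\frac{\Phi(y_t)-\Phi(y)}t\le{}&-Q(v)-2\e\nu^2+\frac\e2\alpha(\beta+\nu-\alpha)\\
&+\lambda\e\big(\|a\|^2-\|y\|^2\big)+2\e\beta(\nu-\beta)+O(t).
\end{align*}
Since $Q(v)=(1+\lambda)Q(y-a)+\lambda(Q(y)-Q(a))+\lambda^2Q(y)$, the right-hand side equals, up to $O(t)$,
\[
-(1+\lambda)Q(y-a)-\lambda\big(\psi(y)-\psi(a)\big)-\lambda^2\psi(y)
+\e\Big\{-2\nu^2+\Big(2\beta+\frac\alpha2\Big)\nu-\beta^2+\frac{\alpha\beta-\alpha^2}2\Big\}.
\]
The first term is nonpositive by monotonicity. The next two are nonpositive because $\lambda>0$ implies $\psi(y)>\eta'$. Maximizing over $\nu$ bounds the expression in braces by
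\[
-\frac{15}{32}\alpha^2+\frac34\alpha\beta-\frac12\beta^2\le-\frac3{32}(\alpha^2+\beta^2)\le-\frac3{64}(\alpha+\beta)^2 .
\]
Consequently, for all small $t>0$ we have $y_t\in E$ and
\begin{equation}\label{slope}
\Phi(y)-\Phi(y_t)>\frac{\e t}{32}(\alpha+\beta)^2\ge\frac{\e^2}{64}\|y-a\|\,\|y_t-y\| .
\end{equation}

If $E$ were disconnected, it would have a nonempty subset $E_1$, both closed and open in $E$, with $a\notin E_1$. Apply Ekeland's principle to $\Phi$ on $E_1$ with $\sigma:=\e^2\dist(a,E_1)/64$. The resulting point $y$ has $y_t\in E_1$ for small $t$, which contradicts \eqref{slope}.
\end{proof}

\begin{Corollary}\label{cor:path}
Let $G$ be closed, and let $T$ be $\mu_z$-maximal around each $z\in G$ for some $\mu_z>0$. Then $G$ is locally connected, and each connected open subset of $G$ is path-connected.
\end{Corollary}
\begin{proof}
The sets \eqref{Sigma} with $w=z$ and $\eta=d^2$ are arbitrarily small connected neighborhoods of $z$ in $G$. It remains to recall the Mazurkiewicz--Moore--Menger theorem \cite[\S50]{Kur}: a connected, locally connected, completely metrizable space is path-connected.
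\end{proof}

\section{From Local to Global Maximal Monotonicity in Banach Spaces}\label{sec:global}

Throughout this section we refer to the following assumption.

\medskip\noindent{\bf(H)} {\em The graph $G$ is closed, and $T$ is $\theta(\|z\|)$-maximal around each $z\in G$, where $\theta\colon[0,\infty[\,\to\,]0,1]$ is nonincreasing and $\int_0^\infty\sqrt{\theta(r)}\,dr=\infty$.}\medskip

Assumption (H) survives a translation of $G$ by $w\in Z$, with $\theta(\cdot+\|w\|)$ in place of $\theta$. We first show that paths in $G$ can be pushed into low sublevel sets of $Q+\e\|\cdot\|^2$. The integral condition keeps them from escaping to infinity.

\begin{Proposition}\label{prop:deform}
Assume {\rm(H)}, and let $\gamma_0\colon[0,1]\to G$ be a path. There is $\e_0>0$ with the following property. For any $\e\in\,]0,\e_0]$ and $\delta\in\,]0,1]$, with $\psi:=Q+\e\|\cdot\|^2$, there is a path $\gamma\colon[0,1]\to G$ such that:

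{\bf(i)} $\psi(\gamma(s))\le3\delta$ for all $s\in[0,1]$.

{\bf(ii)} $\gamma(s)=\gamma_0(s)$ for each $s\in\{0,1\}$ with $\psi(\gamma_0(s))\le0$.
\end{Proposition}
\begin{proof}
We proceed in three steps.

{\bf Step~1:} {\em Choice of the path.} Define
\[
\omega(r):=\frac12\int_{r+1}^{r+2}\theta(s)\,ds,\qquad H(r):=\frac12\int_0^r\sqrt{\omega(s)}\,ds .
\]
The function $\omega$ is continuous and nonincreasing, with $\theta(r+2)\le2\omega(r)\le\theta(r+1)$. Thus $H$ is increasing, concave, and unbounded. Put $r_0:=\max_s\|\gamma_0(s)\|$, choose $R\ge1$ with $H(R)\ge2(1+2r_0)+H(r_0)$, and set
\[
\e_0:=\omega(R)/2,\qquad c:=4R/\omega(R).
\]
Given $\e$ and $\delta$, let $p:=\sqrt{\max\{\psi,\delta\}}$, which is Lipschitzian on bounded sets. The paths in $G$ that satisfy (ii) form a complete metric space $\Gamma$ under the uniform distance. Consider on $\Gamma$ the continuous functional
\[
I(\gamma):=\max_sp(\gamma(s))+\max_s\big\{p(\gamma(s))+H(\|\gamma(s)\|)\big\}.
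\]
We have $I(\gamma_0)\le H(R)$. Ekeland's principle gives $\gamma\in\Gamma$ with $I(\gamma)\le H(R)$, hence $\|\gamma\|_\infty\le R$, and
\begin{equation}\label{ek}
I(\gamma)-I(\gamma')\le\frac{\sqrt\delta}{2c}\,\|\gamma'-\gamma\|_\infty\quad\text{for all }\gamma'\in\Gamma .
\end{equation}
We claim that $\gamma$ satisfies (i). Suppose instead that $\ell:=\max_sp(\gamma(s))>\sqrt{3\delta}$.

{\bf Step~2:} {\em A nearby path.} Take a continuous $\chi\colon[0,1]\to[0,1]$ that vanishes where $\psi\circ\gamma\le2\delta$ and equals one where $\psi\circ\gamma\ge3\delta$. Note that $2\omega(\|z'\|)\le\theta(\|z\|)$ whenever $\|z'-z\|\le1$. By compactness, there is thus $\rho>0$ such that $T$ is $2\omega(\|\gamma(s)\|)$-maximal on $\B_\rho(\gamma(s))$ for every $s$.

Fix a small $t>0$. For each $s$, apply Proposition~\ref{prop:conn} with $\omega(\|\gamma(s)\|)$ in place of $\e$ and with
\[
z=\gamma(s),\qquad w=(1-t\chi(s))\gamma(s),\qquad d=tR,\qquad\eta=t^4 .
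\]
The resulting sets $\Sigma(s)$ are nonempty, lie in $\B_{ct}(\gamma(s))$ with $ct<\rho$, and are path-connected by Corollary~\ref{cor:path}. The set $\{(s,m)\mid m\in\Sigma(s)\}$ is open in $[0,1]\times G$.

Hence there are a partition $0=s_0<\dots<s_k=1$ and points $m_i$ with $m_i\in\Sigma(s)$ for all $s\in[s_{i-1},s_i]$. Join $m_i$ to $m_{i+1}$ by a path in $\Sigma(s_i)$. By compactness, this path lies in $\Sigma(s)$ for all $s$ near $s_i$. Traversing it over a short interval around $s_i$, we obtain a continuous selection $\gamma_t(s)\in\Sigma(s)$. The same device lets us prescribe $\gamma_t(0)\in\Sigma(0)$ and $\gamma_t(1)\in\Sigma(1)$. Since $\gamma(s)\in\Sigma(s)$ whenever $\chi(s)=0$, we can arrange that
\begin{equation}\label{close}
\gamma_t\in\Gamma,\qquad\|\gamma_t-\gamma\|_\infty\le ct .
\end{equation}

{\bf Step~3:} {\em Decrease of $I$.} All error terms below are uniform in $s$. Write $z:=\gamma(s)$, $m:=\gamma_t(s)$, $r:=\|z\|$, and $\tau:=t\chi(s)$. We verify that
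\begin{equation}\label{two}
p(m)\le\Big(1-\frac\tau2\Big)p(z)+O(t^2),\qquad p(m)+H(\|m\|)\le p(z)+H(r)+O(t^2).
\end{equation}
If $\tau\le t^2$, then \eqref{est} with $d=t^2R$ gives $\|m-z\|\le ct^2$, and \eqref{two} follows.

If $\tau>t^2$, write $m=(1-\tau)z+\tau n$ and $\nu:=\|n\|$. Then $Q(n)+\omega(r)\nu^2<t^4/\tau^2$ and $Q(n-z)\ge0$, so that
\[
2[z,n-z]\le-Q(z)-\omega(r)\nu^2+t^4/\tau^2 .
\]
We also have $Q(m)=Q(z)+2\tau[z,n-z]+O(t^2)$ and $\|m\|^2\le(1-\tau)r^2+\tau\nu^2$. Since $\e\le\omega(r)/2$, it follows that
\[
\psi(m)\le\psi(z)-\tau\Big(\psi(z)+\frac{\omega(r)}2\nu^2\Big)+O(t^2).
\]
Here $\psi(z)>2\delta$ because $\chi(s)>0$, and thus $\psi(m)>\delta$ for small $t$. The concavity of the square root and of $H$ yields
\[
p(m)\le p(z)-\tau\Big(\frac{p(z)}2+\frac{\omega(r)\nu^2}{4p(z)}\Big)+O(t^2),\qquad H(\|m\|)\le H(r)+\frac\tau2\sqrt{\omega(r)}\,\nu .
\]
The expression in the large parentheses is at least $\sqrt{\omega(r)/2}\,\nu$, which proves \eqref{two}.

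Where $\chi(s)<1$, we have $p(m)\le\sqrt{3\delta}+O(t)\le(1-t/2)\ell$ for small $t$. Together with \eqref{two}, this gives $I(\gamma_t)\le I(\gamma)-t\ell/2+O(t^2)$. As $\ell>\sqrt\delta$, we reach a contradiction with \eqref{ek} and \eqref{close}.
\end{proof}

We can now prove the local-to-global principle.

\begin{Theorem}\label{theo:global}
Let $X$ be a Banach space, and let $T\colon X\tto X^*$ satisfy {\rm(H)}. Then every connected component of $G$ is open in $G$, is path-connected, and is the graph of a maximal monotone operator. In particular, the following assertions are equivalent:

{\bf(i)} $T$ is maximal monotone.

{\bf(ii)} $T$ is monotone.

{\bf(iii)} $G$ is connected.
\end{Theorem}
\begin{proof}
By Corollary~\ref{cor:path}, the components are open in $G$ and path-connected. They are closed, and they inherit (H) by Proposition~\ref{prop:basic}(ii). So assume that $G$ is path-connected.

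Suppose that $G$ is not monotone. After a translation, $0\in G$ and $Q(z_1)<0$ for some $z_1\in G$. Join $0$ to $z_1$ by a path $\gamma_0$ in $G$, and take $\e_0$ from Proposition~\ref{prop:deform}. Choose $\e\le\e_0$ with $\psi(z_1)<0$. By local monotonicity, there is $\rho\in\,]0,\|z_1\|[$ with $Q\ge0$ on $G\cap\B_\rho(0)$. Choose $\delta\le1$ with $3\delta<\e\rho^2$. Proposition~\ref{prop:deform} provides a path in $G$ from $0$ to $z_1$ along which $\psi\le3\delta$. This path meets the sphere $\|z\|=\rho$, and there $\psi\ge\e\rho^2$. The contradiction shows that $G$ is monotone.

To verify maximality, let $G\cup\{w\}$ be monotone, and translate so that $w=0$. Then $Q\ge0$ on $G$. Apply Proposition~\ref{prop:deform} to a constant path with $\e=\e_0$. For every $\delta\in\,]0,1]$ it gives a point $z\in G$ with $\e_0\|z\|^2\le3\delta$. Since $G$ is closed, $0\in G$.

The equivalences follow, since a monotone set coincides with any maximal monotone set that it contains.
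\end{proof}

A constant local modulus passes to the whole operator with arbitrarily small loss.

\begin{Theorem}\label{theo:modulus}
Let $G$ be closed and connected, and let $T$ be $\mu$-maximal around each graph point for a fixed $\mu\in\,]0,1]$. Then $T$ is globally $\e$-maximal for every $\e\in\,]0,\mu[$.
\end{Theorem}
\begin{proof}
By Theorem~\ref{theo:global}, $G$ is monotone. If the conclusion fails, then after a translation $\psi:=Q+\e\|\cdot\|^2$ is positive on $G$. In particular, $\dist(0,G)>0$. For $y\in G$, apply Lemma~\ref{lem:step} with $v=y$, and put $r:=\|y\|$, $\nu:=\|n\|$. Then $\|y_t-y\|\le4tr/\mu$ and
\begin{align*}
\psi(y_t)-\psi(y)&\le t\big(-Q(y)-\mu\nu^2+2\e r(\nu-r)\big)+O(t^2)\\
&\le-t\big(\psi(y)+\e(1-\e/\mu)r^2\big)+O(t^2).
\end{align*}
Thus $\psi(y)-\psi(y_t)>\sigma\|y_t-y\|$ for small $t$, where $\sigma:=\e(\mu-\e)\dist(0,G)/4$ does not depend on $y$. This contradicts Ekeland's principle.
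\end{proof}

\begin{Corollary}\label{cor:D}
Let $X$ be a Banach space. Assume that $T\colon X\tto X^*$ has a closed graph and is locally of type $(D)$ around each graph point. Then every component of $G$ is the graph of a maximal monotone operator of type $(D)$, and the following assertions are equivalent:

{\bf(i)} $T$ is maximal monotone of type $(D)$.

{\bf(ii)} $T$ is hypomonotone.

{\bf(iii)} $G$ is connected.
\end{Corollary}
\begin{proof}
By Proposition~\ref{prop:basic}, $T$ is $\mu$-maximal around each graph point for every $\mu<1$. Applying Theorem~\ref{theo:modulus} and Proposition~\ref{prop:basic}(iii) to each component proves the first statement. Hence (iii)$\Rightarrow$(i)$\Rightarrow$(ii).

Suppose that $G$ has a component $\gph T_1$ and a point $(u,u^*)$ outside it. For every $\lambda>0$, the operator $\lambda T_1$ is globally $\frac12$-maximal. So some $(x,x^*)\in\gph T_1$ satisfies
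\[
2\lambda\la x^*-u^*,x-u\ra\le-\tfrac12\big(\|x-u\|^2+\lambda^2\|x^*-u^*\|^2\big)<0 .
\]
Then $x\ne u$ and $\la x^*-u^*,x-u\ra\le-\|x-u\|^2/(4\lambda)$. As $\lambda$ is arbitrary, (ii) fails.
\end{proof}

The next consequence uses a decaying modulus. In contrast to \cite[Theorem~3.1]{KKMM}, the convexity of the domain is part of its conclusion.

\begin{Corollary}\label{cor:lip}
Let $D\subset X$ be nonempty, open, and connected, and let $T\colon D\to X^*$ have a graph closed in $Z$. Assume that there is $c\ge1$ such that, near each $x\in D$, the mapping $T$ is monotone and Lipschitzian with constant $c(1+\|(x,T(x))\|)^2$. Then $T$ is maximal monotone and $D$ is convex.
\end{Corollary}
\begin{proof}
Let $K$ be a small closed ball centered at $x$. Proposition~\ref{prop:pert} applies to $N_K+T$ with the subdifferential mappings $S:=N_K+T(y)$. Hence (H) holds with $\theta(r)=1/(24c(1+r)^2)$, and $T$ is maximal monotone by Theorem~\ref{theo:global}. Finally, the domain of a maximal monotone operator has a convex interior \cite{R69}.
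\end{proof}

\section{Local Maximal Monotonicity Is Not Global in Nonreflexive Spaces}\label{sec:not}

In this section $X$ is an arbitrary nonreflexive Banach space. We start from a planar mapping that is locally monotone but not monotone on a nonconvex region. We then add terms that send the graph to infinity over the boundary of the region without destroying local monotonicity.

Write $X=X_0\oplus X_1$, where $\dim X_0=2$ and $X_1$ is closed. Let $P\colon X\to\R^2$ be a bounded linear surjection with kernel $X_1$. Since $X_1$ is nonreflexive, James' theorem \cite{Jam} gives bounded sequences $(e_k)\subset X_1$ and $(f_i)\subset X_1^*$ with
\[
\la f_i,e_k\ra=1\ \text{ for }i\le k,\qquad\la f_i,e_k\ra=0\ \text{ for }i>k .
\]
Extend each $f_i$ by zero on $X_0$. After rescaling, $\|f_i\|\le1$ and $\|e_k\|\le\kappa$ for some $\kappa>0$. The set
\[
C:=\Big\{x\in X\;\Big|\;\la f_i,x\ra\le0\ \text{ for all }i,\quad\lim_{i\to\infty}\la f_i,x\ra=0\Big\}
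\]
is a closed convex cone that contains $X_0$ and all the vectors $-e_k$. For $s\ge0$ and $x\in C$, define the reflection recursion
\[
F_0:=0,\qquad F_k=F_k(s,x):=\max\big\{F_{k-1},\,s+\la f_k,x\ra\big\},
\]
and put
\[
A_N(s,x):=\sum_{k=1}^N(F_k-F_{k-1})f_k,\qquad A(s,x):=\lim_{N\to\infty}A_N(s,x).
\]

\begin{Lemma}\label{lem:A}
The mapping $A\colon[0,\infty[\,\times C\to X^*$ is well defined and continuous, with $A(0,\cdot)=0$. Moreover:

{\bf(i)} $\|A(s,x)-A_N(s,x)\|\le|\la f_N,x\ra|$.

{\bf(ii)} $\la A(s,x),e_k\ra\to s$ as $k\to\infty$.

{\bf(iii)} $\la A_N(s,x)-A_N(s',x'),x-x'\ra\ge-\frac12(s-s')^2$, and the same holds for $A$.
\end{Lemma}
\begin{proof}
We have $s+\la f_k,x\ra\le F_k\le s$, so $F_k\uparrow s$. This gives the absolute convergence of the series, assertion (i), and $A(0,\cdot)=0$. Each $A_N$ is Lipschitzian, and $|\la f_N,x\ra|\le|\la f_N,y\ra|+\|x-y\|$. Hence (i) implies continuity at every point $(s,y)$. Assertion (ii) follows from $\la A(s,x),e_k\ra=F_k$.

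For (iii), put $p_k:=F_k-F_{k-1}\ge0$ and $g_k:=F_k-s-\la f_k,x\ra\ge0$. The recursion gives $p_kg_k=0$. Marking the quantities for $(s',x')$ with primes, we get $(p_k-p_k')(g_k-g_k')\le0$. With $E_k:=F_k-F_k'$, summation yields
\[
\sum_{k=1}^N(p_k-p_k')\la f_k,x-x'\ra\ge\sum_{k=1}^N(E_k-E_{k-1})\big(E_k-(s-s')\big)\ge\frac12E_N^2-(s-s')E_N .
\]
The last expression is at least $-\frac12(s-s')^2$.
\end{proof}

\begin{Theorem}\label{theo:counter}
Let $X$ be a nonreflexive Banach space, and let $\theta\colon[0,\infty[\,\to\,]0,1]$ be nonincreasing with $\int_0^\infty\sqrt{\theta(r)}\,dr<\infty$. Then there is $T\colon X\tto X^*$ such that:

{\bf(i)} $G$ is closed and path-connected.

{\bf(ii)} $T$ is hypomonotone but not monotone.

{\bf(iii)} $T$ is locally maximal monotone of both types $(A)$ and $(B)$ around each graph point.

{\bf(iv)} $T$ is $\frac1{48}\theta(\|z\|)$-maximal around each $z\in G$.
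\end{Theorem}
\begin{proof}
{\bf Step~1:} {\em Construction.} Put $\rho_i:=(2^{i-1}-1)/\kappa$ for $i\ge1$. Since $\theta$ is nonincreasing, $\sum_i2^i\sqrt{\theta(\rho_i)}<\infty$. The numbers $a_j:=\sum_{i\ge j}2^{(i-j)/2}\sqrt{\theta(\rho_i)}$ satisfy
\begin{equation}\label{aj}
a_j^2\ge\theta(\rho_j),\qquad a_j^2\ge2a_{j+1}^2,\qquad\sum_j2^ja_j\le4\sum_i2^i\sqrt{\theta(\rho_i)}<\infty .
\end{equation}
Let $r_j:=\sum_{i\ge j}2^ia_i$, so that $r_j\downarrow0$. Identify $\R^2$ with the complex plane and define, using the principal branch,
\[
\Omega:=\big\{\xi\;\big|\;1<|\xi|<2,\ |\arg\xi|<5\pi/6\big\},\qquad b(\xi):=\xi^{4/3}.
\]
For $\xi\in\Omega$, let $d(\xi):=\dist(\xi,\partial\Omega)$, and let $h_j(\xi)$ be the length of $[r_{j+1},r_j]\cap[d(\xi),\infty[$. Then $h_j(\xi)=0$ if $d(\xi)\ge r_j$, and $h_j(\xi)=2^ja_j$ if $d(\xi)\le r_{j+1}$. Furthermore,
\begin{equation}\label{hj}
\sum_j|h_j(\xi)-h_j(\xi')|\le|d(\xi)-d(\xi')|\le|\xi-\xi'| .
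\end{equation}
On $D:=C\cap P^{-1}(\Omega)$, define
\[
B(x):=P^*b(Px)+\sum_{j=1}^\infty a_j^{-2}A\big(a_jh_j(Px),x\big),\qquad T(x):=N_C(x)+B(x),
\]
and let $T(x):=\emptyset$ for $x\notin D$. The sum is locally finite, so $B$ is continuous.

{\bf Step~2:} {\em Proof of {\rm(i)}.} Since $C=X_0+(C\cap X_1)$, the set $D$ is path-connected, and so is $\gph B$. Each point of $G$ is joined to $\gph B$ by a segment in $G$. Thus $G$ is path-connected.

Let $x^*=n^*+B(x)$ with $x\in D$ and $n^*\in N_C(x)$. From $x-e_k\in C$ we get $\la n^*,e_k\ra\ge0$. Since $Pe_k=0$, Lemma~\ref{lem:A}(ii) yields $\kappa\|x^*\|\ge\sum_jh_j(Px)/a_j$. Therefore
\begin{equation}\label{escape}
\kappa\|x^*\|\ge2^j\quad\text{whenever }(x,x^*)\in G\ \text{ and }\ d(Px)\le r_{j+1}.
\end{equation}
So $d(Px)$ is bounded away from zero on bounded subsets of $G$. The closedness of $G$ now follows from the continuity of $B$ and the closedness of $\gph N_C$.

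{\bf Step~3:} {\em Proof of {\rm(ii)}.} For $x,x'\in D$ with $\xi=Px$ and $\xi'=Px'$, Lemma~\ref{lem:A}(iii) and \eqref{hj} give
\begin{equation}\label{Bmon}
\la B(x)-B(x'),x-x'\ra\ge\la b(\xi)-b(\xi'),\xi-\xi'\ra-\tfrac12|\xi-\xi'|^2 .
\end{equation}
The mapping $b$ is smooth near the compact set $\overline\Omega$ and hence Lipschitzian on it. So $T$ is hypomonotone.

Now take $x_\pm\in X_0$ such that $Px_\pm$ has absolute value $3/2$ and argument $\pm4\pi/5$. As all $f_k$ vanish on $X_0$,
\[
\la B(x_+)-B(x_-),x_+-x_-\ra=4\Big(\frac32\Big)^{7/3}\sin\frac{16\pi}{15}\,\sin\frac{4\pi}5<0 .
\]
Hence $T$ is not monotone.

{\bf Step~4:} {\em Proof of {\rm(iii)}.} Fix $\bar z=(\bar x,\bar x^*)\in G$, and let $J\ge1$ be the least index with $r_{J+1}<d(P\bar x)$. Choose a closed disc $U\subset\Omega$ centered at $P\bar x$ on which $d>r_{J+1}$. Put
\[
K:=C\cap P^{-1}(U),\qquad W:=P^{-1}(\operatorname{int}U)\times X^* .
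\]
On $\Omega$ we have $\operatorname{Re}b'(\xi)=\frac43\operatorname{Re}\xi^{1/3}\ge\frac23$. By \eqref{Bmon} and the convexity of $U$, the mapping $B$ is monotone on $K$. Thus $G\cap W$ is monotone.

Suppose that $(u,u^*)\in W$ can be added to $G\cap W$ without losing monotonicity. If $u\notin C$, there is $n^*\in X^*$ that is nonpositive on $C$ and has $\la n^*,u\ra>0$. It vanishes on $X_0$, so $n^*\in N_C(x)$ for the point $x\in X_0$ with $Px=Pu$. Then $\la B(x)+\lambda n^*-u^*,x-u\ra<0$ for large $\lambda$, a contradiction. Hence $u\in C$.

For $y\in C$ and small $t>0$, we now have $\la B(u+t(y-u))-u^*,y-u\ra\ge0$. Letting $t\downarrow0$ shows that $u^*-B(u)\in N_C(u)$, i.e., $(u,u^*)\in G$. This proves type (A), and type (B) follows.

{\bf Step~5:} {\em Proof of {\rm(iv)}.} The operator $\overline T:=N_K+B$ is maximal monotone by Lemma~\ref{lem:known}(iii), and its graph coincides with $G$ in $W$. By Proposition~\ref{prop:basic}(ii), it suffices to verify the assumption of Proposition~\ref{prop:pert} for $\overline T$ with $L:=2/\theta(\|\bar z\|)$.

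The minimality of $J$ and \eqref{escape} give $\|\bar z\|\ge\rho_J$; for $J=1$ this is trivial. Hence $\sum_{j\le J}a_j^{-2}\le2a_J^{-2}\le L$ by \eqref{aj}. Define $B_N$ on $K$ like $B$, with $A_N$ in place of $A$. Only the terms with $j\le J$ can be nonzero on $K$. So Lemma~\ref{lem:A}(i) yields
\[
\|B(x)-B_N(x)\|\le L|\la f_N,x\ra|\le L\|x-y\|+L|\la f_N,y\ra|\quad\text{for all }x,y\in K .
\]
Given $y\in K$ and $\eta>0$, the operator $S:=N_K+B_N$ therefore satisfies \eqref{pert} for large $N$. It is maximal monotone by Lemma~\ref{lem:known}(iii), because \eqref{Bmon} also holds for $B_N$.

It remains to check that $S$ satisfies \eqref{NI}. Put $\Pi x:=(Px,\la f_1,x\ra,\dots,\la f_N,x\ra)$. On $K$ we have $B_N=\Pi^*\circ\beta\circ\Pi$, where $\beta$ is Lipschitzian on $U\times\R^N$. Extend $\beta$ to $\R^{N+2}$ by composing with the projection onto that set, and let $\lambda$ be its Lipschitz constant. Given $(u^{**},u^*)$, put $v:=\Pi^{**}u^{**}\in\R^{N+2}$. For $x\in K$ and $n^*\in N_K(x)$, the inequality $\la\Pi x-v,\beta(\Pi x)-\beta(v)\ra\le\lambda|\Pi x-v|^2$ gives
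\[
\la x-u^{**},n^*+B_N(x)-u^*\ra\le\big\la x-u^{**},\,n^*+\Pi^*\big(\beta(v)+\lambda(\Pi x-v)\big)-u^*\big\ra .
\]
The operator $x\mapsto N_K(x)+\Pi^*(\beta(v)+\lambda(\Pi x-v))$ is the subdifferential of the convex function equal to $\la\beta(v),\Pi x\ra+\frac\lambda2|\Pi x-v|^2$ on $K$ and to $+\infty$ elsewhere. By Lemma~\ref{lem:known}(i),(ii), the right-hand side has a nonpositive infimum over $(x,n^*)\in\gph N_K$. Hence $S$ satisfies \eqref{NI} and is of type (D).
\end{proof}

\section{Characterizations of the Local-to-Global Principle}\label{sec:char}

Combining the two preceding sections gives our main result.

\begin{Theorem}\label{theo:dich}
Let $X$ be a Banach space, and let $\theta\colon[0,\infty[\,\to\,]0,1/48]$ be nonincreasing. Denote by $\mathcal T$ the class of operators $T\colon X\tto X^*$ that have a nonempty closed connected graph and are $\theta(\|z\|)$-maximal around each graph point $z$. Then the following assertions are equivalent:

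{\bf(i)} Every $T\in\mathcal T$ is maximal monotone.

{\bf(ii)} Every $T\in\mathcal T$ is monotone.

{\bf(iii)} $X$ is reflexive or $\int_0^\infty\sqrt{\theta(r)}\,dr=\infty$.
\end{Theorem}
\begin{proof}
Clearly (i)$\Rightarrow$(ii), and Theorem~\ref{theo:counter} applied to $48\theta$ gives (ii)$\Rightarrow$(iii). If the integral diverges, then (i) holds by Theorem~\ref{theo:global}. If $X$ is reflexive, then every $T\in\mathcal T$ is locally of type (D) by Proposition~\ref{prop:basic}(i) and Lemma~\ref{lem:known}(ii). In this case (i) follows from Corollary~\ref{cor:D}.
\end{proof}

The last result uses only the notions of \cite{KKMM}. Its assertion (iii) is the nontrivial implication of \cite[Theorem~6.3]{KKMM}, proved there for Hilbert spaces.

\begin{Corollary}\label{cor:refl}
Let local maximal monotonicity be understood in either of the senses $(A)$ or $(B)$. For a Banach space $X$, the following assertions are equivalent:

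{\bf(i)} $X$ is reflexive.

{\bf(ii)} Every $T\colon X\tto X^*$ that has a nonempty closed connected graph and is locally maximal monotone around each graph point is maximal monotone.

{\bf(iii)} Every hypomonotone $T\colon X\tto X^*$ that has a nonempty closed graph and is locally maximal monotone around each graph point is maximal monotone.
\end{Corollary}
\begin{proof}
If $X$ is reflexive, the operators in (ii) and (iii) are locally of type (D), and Corollary~\ref{cor:D} applies. Otherwise, the operator of Theorem~\ref{theo:counter} for $\theta(r)=e^{-r}$ violates both assertions.
\end{proof}

\section{Conclusions and Future Research}\label{sec:conc}

For closed connected graphs, local maximal monotonicity is always global in reflexive spaces. In every other Banach space, a nonincreasing lower bound $\theta\le1/48$ on the local modulus guarantees the same conclusion exactly when $\int_0^\infty\sqrt{\theta(r)}\,dr$ diverges.

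Two questions remain open. The operators of Theorem~\ref{theo:counter} are multivalued and their domains have empty interior, so they do not decide in which spaces the growth condition of Corollary~\ref{cor:lip} can be dropped. It would also be useful to estimate the local modulus by coderivatives, which would turn Theorem~\ref{theo:global} into an infinitesimal criterion for maximal monotonicity in nonreflexive spaces.

\end{document}
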